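# A Direct Proof of the PAC-Bayes Bounds for the Majority Vote and the Variance of the Gibbs Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Lacasse, Laviolette, Marchand, Germain and Usunier bound the risk of a majority vote by means of a PAC-Bayes theorem for the joint error, joint success and disagreement of two voters. We give a self-contained proof of that theorem, with the same constants, from Markov's inequality and $\ln t\le t-1$. The proof applies a single likelihood ratio, chosen after the posterior, to every pair of voters. It therefore needs neither the convexity of the Kullback-Leibler divergence nor the formula for trinomial probabilities. The same argument covers real-valued voters and examples that are not identically distributed.

## 1 Introduction

PAC-Bayes theory, which began with [1], compares empirical and true risks for all posterior distributions over a set of classifiers at once. Lacasse et al. [2] used it to certify majority votes whose voters correct one another. Their result has two parts. Theorem 2 of [2] bounds the risk of the vote by two moments, and is an instance of Cantelli's inequality. Theorem 6 of [2] estimates both moments together, uniformly over posteriors. The second part carries the work, and it is the theorem whose proof we simplify.

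The simplest earlier proof that we know follows the pattern of [3, 4, 5], and is written for several outcomes in [6, 7]. It has four steps:

1. Use the joint convexity of the divergence to pass from the posterior to individual pairs of voters.
2. Use the change of measure inequality to pass to the prior.
3. Apply Markov's inequality.
4. Evaluate an exponential moment of the divergence with the trinomial formula.

Steps 1 and 4 are needed because each pair is given its own divergence, and hence its own likelihood ratio. We use only the ratio that belongs to the posterior. Step 1 then becomes an identity, and Step 4 reduces to counting and to bounding one term of a nonnegative sum by the whole sum. One line with $\ln t\le t-1$ finishes the proof.

Several ingredients are borrowed. Averaging the reciprocal probability of the observed counts comes from Langford's proof [8] of the classical PAC-Bayes theorem, which goes on to use the binomial formula and convexity. Bounding the probability of a count vector by a likelihood ratio is standard in the method of types, as is the use of $\ln t\le t-1$ in entropy inequalities [9]. The binary divergence is known to be an optimized form of Catoni's bound [10, Proposition 2.1]. The betting proof of [11] also uses likelihood ratios, but it optimizes one for each classifier and then appeals to convexity. Our contribution is the shortcut through a common ratio, which we have not seen elsewhere.

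## 2 Basic Definitions

Examples $\mathbf z=(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$ have distribution $D$, and the training set is $S=\langle\mathbf z_1,\dots,\mathbf z_m\rangle\sim D^m$. Let $\mathcal H$ be a measurable space of classifiers $h:\mathcal X\to\{-1,+1\}$, with $h(\mathbf x)$ jointly measurable. The prior $P$ on $\mathcal H$ is fixed in advance, whereas a posterior $Q$ may depend on $S$. We write $\mathrm{KL}(Q\|P)=\mathbf E_Q\ln\frac{dQ}{dP}$, taken to be infinite if the density does not exist. For probability vectors,

$$\mathrm{kl}(q\|p)=\sum_j q_j\ln\frac{q_j}{p_j},$$

where terms with $q_j=0$ vanish.

The weight of the voters that err on $\mathbf z$ is $W_Q(\mathbf z)=\mathbf E_{h\sim Q}\,I(h(\mathbf x)\ne y)$. Its mean under $D$ is the Gibbs risk $R(G_Q)$. The majority vote $B_Q$ is correct whenever $W_Q<1/2$, and its error probability is denoted by $R(B_Q)$.

## 3 A Bound on $R(B_Q)$ from Two Moments

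We include the first part of the result for completeness. Its proof is the classical Cauchy-Schwarz argument for Cantelli's inequality (see [12]), and we claim no novelty for it.

**Theorem 1** *([2, Theorem 2]) If $R(G_Q)\le1/2$, then, reading $0/0$ as $1$,*

$$R(B_Q)\le C_Q\stackrel{\rm def}=\frac{\mathbf{Var}(W_Q)}{\mathbf{Var}(W_Q)+(1/2-R(G_Q))^2}.$$

**Proof.** Let $M=1-2W_Q$. The case $\mathbf EM^2=0$ is the trivial case $0/0$. Otherwise,

$$0\le\mathbf EM\le\mathbf E\big[M\,I(M>0)\big]\le\sqrt{\mathbf EM^2\cdot\Pr(M>0)},$$

so $R(B_Q)\le1-\Pr(M>0)\le1-(\mathbf EM)^2/\mathbf EM^2=C_Q$. ∎

## 4 The PAC-Bayes Theorems

**Definition 2** For a pair of voters $g=(h_1,h_2)$, the *outcome* $J(g,\mathbf z)\in\{0,1,2\}$ is the number of them that err on $\mathbf z$. Let $n_j(g,S)$ count the examples of $S$ with outcome $j$. Writing $Q^2=Q\times Q$, put

$$p_j=\Pr_{g\sim Q^2,\ \mathbf z\sim D}\big(J(g,\mathbf z)=j\big),\qquad q_j=\frac1m\mathop{\mathbf E}_{g\sim Q^2}n_j(g,S).$$

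In the notation of [2], $p=(s_Q,d_Q,e_Q)$ lists the joint success, disagreement and joint error, and $q$ lists their empirical values. For any two distinct coordinates $\alpha_Q,\beta_Q$, the quantity written there as $\mathrm{kl}(\widehat{\alpha_Q},\widehat{\beta_Q}\|\alpha_Q,\beta_Q)$ equals $\mathrm{kl}(q\|p)$.

**Theorem 3** *([2, Theorem 6]) Fix $P$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, every posterior $Q$ satisfies*

$$\mathrm{kl}(q\|p)\le\frac1m\left[2\,\mathrm{KL}(Q\|P)+\ln\frac{(m+1)(m+2)}{2\delta}\right].$$

**Proof.** *The event.* The count vector $n=(n_0,n_1,n_2)$ has $N=(m+1)(m+2)/2$ possible values. Let

$$\pi(g,S)=\Pr_{S'\sim D^m}\big(n(g,S')=n(g,S)\big)$$

be the probability that a fresh sample repeats the observed counts. For fixed $g$, each value of positive probability contributes exactly $1$ to $\mathbf E_S[1/\pi]$, so this mean is at most $N$. Averaging over $g\sim P^2$ and applying Markov's inequality, we have with probability at least $1-\delta$

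$$\mathop{\mathbf E}_{g\sim P^2}\frac1{\pi(g,S)}\le\frac N\delta.\tag{1}$$

Fix such an $S$ and any $Q$ with $\mathrm{KL}(Q\|P)<\infty$.

*The likelihood ratio.* Put $r_j=q_j/p_j$, with $r_j=0$ if $p_j=0$. Keeping these three numbers fixed, define

$$L(g,S')=\prod_{i=1}^m r_{J(g,\mathbf z'_i)},\qquad v(g)=\mathop{\mathbf E}_{\mathbf z\sim D}r_{J(g,\mathbf z)}.$$

Since $L$ is nonnegative and depends on the sample only through its counts,

$$\pi(g,S)\,L(g,S)\le\mathop{\mathbf E}_{S'\sim D^m}L(g,S')=v(g)^m.\tag{2}$$

*The average.* Let $f(g)=\frac{dQ}{dP}(h_1)\frac{dQ}{dP}(h_2)$ and $u=\delta/(N\pi f)$. Then (2) reads $L\le(N/\delta)\,f\,u\,v^m$. Taking logarithms and using $\ln t\le t-1$ gives

$$\sum_j n_j(g,S)\ln r_j\ \le\ \ln\frac N\delta+\ln f+(u-1)+m(v-1).\tag{3}$$

Average over $g\sim Q^2$. The left side becomes exactly $m\,\mathrm{kl}(q\|p)$. On the right, $\mathbf E\ln f=2\,\mathrm{KL}(Q\|P)$, while $\mathbf Eu\le1$ by (1) and $\mathbf Ev=\sum_jp_jr_j\le1$. This is the stated bound.

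*Zero values.* The divisions and logarithms above are valid for $Q^2$-almost every $g$. Indeed, $f>0$ almost surely, and $\pi>0$ almost surely by (1). If $p_j=0$, then almost every $g$ gives outcome $j$ probability zero, so $\pi>0$ forces $n_j=0$, and hence $q_j=0$. Thus $r_j=0$ only when $q_j=0$, in which case $n_j=0$ almost surely and the term is omitted from (3). Consequently $L>0$, and $v>0$ by (2). ∎

The ratios $r_j$ depend on $S$ and $Q$, but no union bound is needed. The event (1) does not involve them, and (2) holds for every choice of nonnegative numbers $r_j$.

**Remark.** The argument also gives the smaller constant found later in [6, 7]. Let $w(n)$ be the maximum, over distributions $t$ on $\{0,1,2\}$, of the probability that $m$ independent draws from $t$ have counts $n$. The quantity $\pi L/v^m$ is that probability for $t_j=r_j\Pr_{\mathbf z}(J(g,\mathbf z)=j)/v(g)$. So (2) remains true with $\pi/w(n)$ in place of $\pi$. Making this replacement throughout turns $N$ into $\sum_nw(n)$, which is the constant $\eta(m,3)$ of [7].

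Because the proof of Theorem 3 never computes the law of the counts, it also applies when that law is not multinomial.

**Theorem 4** *Let $\mathbf z_i\sim D_i$, $1\le i\le m$, be independent. Fix $\delta\in(0,1]$, a prior $\Pi$ on a measurable space $\mathcal G$, and measurable outcomes $J_i(g,\mathbf z)\in\{0,\dots,\ell\}$. For a distribution $\rho$ on $\mathcal G$, put*

$$p_j=\frac1m\sum_i\Pr_{g\sim\rho,\ \mathbf z\sim D_i}\big(J_i(g,\mathbf z)=j\big),\qquad q_j=\frac1m\sum_i\Pr_{g\sim\rho}\big(J_i(g,\mathbf z_i)=j\big).$$

*With probability at least $1-\delta$, every $\rho$ satisfies*

$$m\,\mathrm{kl}(q\|p)\le\mathrm{KL}(\rho\|\Pi)+\ln\left[\frac1\delta\binom{m+\ell}{\ell}\right].$$

**Proof.** Repeat the preceding proof with $\Pi,\rho$ in place of $P^2,Q^2$, with $f=d\rho/d\Pi$ and $N=\binom{m+\ell}{\ell}$, and with $S'$ an independent copy of $S$. In (2), $v^m$ becomes $\prod_iv_i$, where $v_i(g)=\mathbf E_{\mathbf z\sim D_i}\,r_{J_i(g,\mathbf z)}$. The last term of (3) becomes $\sum_i(v_i-1)$, whose mean under $\rho$ is $m(\sum_jp_jr_j-1)\le0$. ∎

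Take $D_i=D$ and $\ell=1$. With single voters and the error indicator, we obtain the classical PAC-Bayes theorem [2, Theorem 1]. With pairs and the indicator of one value of $J$, we obtain the separate bounds on $e_Q$, $s_Q$ and $d_Q$ [2, Theorem 5].

Voters with values in $[-1,1]$ are covered as well. Attach to each pair $2m$ independent variables $U_{a,i}$, uniform on $[0,1]$ and independent of the pair under both the prior and the posterior. Say that voter $a\in\{1,2\}$ errs at position $i$ when $U_{a,i}<(1-yh_a(\mathbf x))/2$. The divergence is still $2\,\mathrm{KL}(Q\|P)$, so Theorem 4 yields Theorem 3 with the linear loss $(1-yh(\mathbf x))/2$ in place of the error indicator. With the constant $N$, this extension does not require the convex comparison lemmas used in [4, 6, 7].

## 5 Consequences for $\mathbf{Var}(W_Q)$ and $R(B_Q)$

The two parts combine as in [2]. Given $\mathbf z$, two independent draws from $Q$ each err with probability $W_Q(\mathbf z)$. Hence $p_2=\mathbf EW_Q^2$ and $p_2+p_1/2=\mathbf EW_Q$. Let $\widehat R=\frac1m\sum_iW_Q(\mathbf z_i)$, and define

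$$V_\delta=\sup\left\{t_2-\Big(t_2+\frac{t_1}2\Big)^2:\ m\,\mathrm{kl}(q\|t)\le2\,\mathrm{KL}(Q\|P)+\ln\frac{(m+1)(m+2)}{2\delta}\right\},$$

$$R_\delta=\sup\left\{b\in[0,1]:\ m\,\mathrm{kl}\big((\widehat R,1-\widehat R)\,\|\,(b,1-b)\big)\le\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\right\},$$

where $t=(t_0,t_1,t_2)$ ranges over probability vectors.

**PAC-Bound** *([2, PAC-Bound 2]) Each of the following statements holds with probability at least $1-\delta$.*

*(a) Every $Q$ satisfies $\mathbf{Var}(W_Q)\le V_\delta$.*

*(b) Every $Q$ with $R_{\delta/2}<1/2$ satisfies*

$$R(B_Q)\le\frac{V_{\delta/2}}{V_{\delta/2}+(1/2-R_{\delta/2})^2}.$$

**Proof.** On the event of Theorem 3, $t=p$ is admissible in $V_\delta$, which proves (a). By (a), Theorem 4 and a union bound, with probability at least $1-\delta$ every $Q$ has $\mathbf{Var}(W_Q)\le V_{\delta/2}$ and $R(G_Q)\le R_{\delta/2}$. The quotient $C_Q$ is nondecreasing in both the variance and the Gibbs risk while the latter is below $1/2$. Theorem 1 now gives (b). ∎

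The statement in [2] does not display the condition on $R_{\delta/2}$, but it cannot be dropped. For a single voter that is always wrong, $R(B_Q)=R_{\delta/2}=1$ and the quotient is less than $1$. Also, the region used for the variance in [2] is slightly larger than ours, so the bounds above imply the versions with that region.

## 6 Conclusion

The PAC-Bayes theorem behind the majority vote bounds of [2] follows, with its original constants, from the three displays (1), (2) and (3). Markov's inequality selects the good samples, one likelihood ratio serves all pairs of voters, and averaging its logarithm produces the divergence to be bounded. The convexity lemma and the trinomial computation are no longer needed, and the remaining argument applies to any finite number of outcomes.

## References

[1] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[2] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.

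[3] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3:233–269, 2002.

[4] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[5] L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. *AISTATS*, 2016.

[6] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16:787–860, 2015.

[7] R. Adams, J. Shawe-Taylor, and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. *NeurIPS*, 2024.

[8] J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 6:273–306, 2005.

[9] T. Cover and J. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[10] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. *ICML*, 2009.

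[11] K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023.

[12] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
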